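# What Does Context Cost an MLP? Optimal In-Context Rates with Nearly Linear Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios and Furuya proved that MLPs are universal in-context. Their size bounds grow exponentially with the context window, and their networks may fail on an exceptional set. Consider a $q$-dimensional set of contexts with $N$ tokens in $\mathbb R^d$, and predictions with $M$ atoms in $\mathbb R^D$. We show that a ReLU MLP of size $\widetilde O(Nd+MD+\sqrt{MD}\,\varepsilon^{-q/2})$ approximates any $1$-Lipschitz in-context map *uniformly* to error $\varepsilon$. The last term hides no logarithm of $\varepsilon$, and it is optimal up to a factor polylogarithmic in the context window and in $d$. We also prove that some logarithmic dependence on the window is unavoidable.

## 1 Introduction

An in-context learner maps a *context*, modelled as a probability measure on tokens, and a *query* to a prediction. Transformers can approximate every continuous map of this kind [FHP25]. Kratsios and Furuya [KF25] showed that multilayer perceptrons (MLPs) can do so too, and concluded that universality does not explain the success of the transformer.

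Their construction is expensive. Take $N$ tokens in $\mathbb R^d$, a context window $C$, a $q$-dimensional set of inputs, and a target with modulus of continuity $\omega$. For large $d$, their main theorem reaches error $\omega(\delta)$ with depth $O(dN^{2C}\delta^{-2q})$ and width $O(dN^{2C}\delta^{-q})$. It uses trainable activations, and the error bound holds only outside a "trifling region". So MLPs might be universal and still be unable to handle long contexts efficiently. This leads to the question

$$
\textit{How large must an MLP be to approximate in-context?}\tag{Q}
$$

Our main result (Theorem 1) shows that, for predictions with $M$ atoms in $\mathbb R^D$, plain ReLU MLPs reach uniform error $2\omega(\delta)$ with size

$$
O\Big(\sqrt{MD+\operatorname{polylog}(Cd)}\;\delta^{-q/2}\Big)+\widetilde O(Nd+MD).
$$

Up to logarithms, the cost of reading the context is *added* to the cost of approximation instead of multiplying it. The prediction is exactly invariant under reordering of the tokens.

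### 1.1 Secondary Contributions

Theorem 2 gives three lower bounds. Size $\sqrt{MD}\,\delta^{-q/2}$ is necessary on *every* Ahlfors regular set of contexts, even if a trifling region is allowed. The term $Nd$ is necessary. Finally, the coefficient of $\delta^{-q/2}$ must grow at least like $\sqrt{\log C}$ in the worst case, even with the doubling constant fixed.

### 1.2 Related Literature

**Approximation Guarantees.** For scalar functions on $[0,1]^q$, the optimal size $\delta^{-q/2}$ is due to Yarotsky [Y18]. Two recent papers extend this exponent and are the closest to ours.

Siegel, Hordan, Lawrence, Syed and Dym [SHLSD26] obtain it, up to logarithms, for DeepSets and transformers, and for MLPs on sets of Minkowski dimension $q$. Their rates concern $\delta\to0$ with $N$ and $d$ fixed, and they point to the constants as a subject for finer analysis.

Nagler and Langer [NL26] obtain size $O(\delta^{-q/2}\sqrt{\log(1/\delta)})$ at bounded width, with a constant depending on the ambient dimension. They assume only a covering bound at one scale, and they also treat higher smoothness and bounded weights.

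The exponent $q/2$ is therefore not new. Working under the dimension hypothesis of [KF25], we remove the logarithms of $\delta$ from the leading term, make its coefficient polylogarithmic in $C$ and $d$, and find its dependence on $M$ and $D$. Treating contexts as ordinary matrices does not give such bounds: a context has up to $N!$ matrices, and comparing the Wasserstein metric with a matrix norm loses polynomial factors. For stable regression formulas on metric spaces, including spaces of contexts, see [HGK26].

**Tools from Neural Network Theory.** Storing $T$ bits in $\sqrt T$ weights is the bit-extraction method [BMM98, Y18]. Shifted grids are a standard way to avoid trifling regions [Y18, LSYZ21]. Our encoding of stacks comes from [SS95], and our counting of sign patterns from [GJ95]. Coding a function by its increments goes back to [KT59].

**Tools from Metric Algorithms.** Our Wasserstein test adapts the random grids of [C02, IT03, AIK08]. We use it like the single-scale tests of [KOR00] to descend a hierarchy of nets [KL04, HM06]. Descent guided by sketched distances also appears in [BIPRW15]. The logarithmic lower bound combines the quotient cubes of Khot and Naor [KN06] with the expander-walk estimate of [AKS87].

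## 2 Preliminaries

### 2.1 Permutation-Invariant Contexts

We equip $\mathbb R^d$ and $\mathbb R^D$ with the $\ell^1$ norm, and write $\mathcal W_1$ for the resulting $1$-Wasserstein distance. For integers $1\le N\le C$, the *permutation-invariant contexts* (PICs) on $\mathcal X\subseteq\mathbb R^d$ are

$$
\mathcal P_{C,N}(\mathcal X)=\Big\{\sum_{n=1}^Nw_n\delta_{x_n}:\ x_n\in\mathcal X,\ Cw_n\in\{1,\dots,C\},\ \sum_nw_n=1\Big\}.
$$

This is the space of [KF25], except that we allow repeated tokens. Pairs $z=(\mu,x)$ of a context and a query carry the metric

$$
\rho\big((\mu,x),(\nu,y)\big)=\mathcal W_1(\mu,\nu)+\|x-y\|_1 .
$$

A *presentation* of $z$ is any vector $((x_n,w_n)_{n\le N},x)$ representing it.

For $Y\in\mathbb R^{M\times D}$, let $[Y]$ be the uniform measure on its rows, and put $\|Y\|=\frac1M\sum_{m,i}|Y_{mi}|$. These measures form $\mathcal P_M(\mathbb R^D)$. By Birkhoff's theorem, $\mathcal W_1([Y],[Y'])$ is the minimum of $\|Y-Y'\|$ over the row orders of $Y'$. When $D=1$, sorting both matrices attains the minimum.

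### 2.2 The Dimension of a Set of PICs

A set $\mathcal K$ is *$(A,q)$-doubling* if, for all $0<r\le r'$, every $r$-separated subset of diameter at most $r'$ has at most $A(r'/r)^q$ points. A probability measure $\mathbb P$ on $\mathcal K$ is *Ahlfors $q$-regular* if open balls satisfy

$$
c_1r^q\le\mathbb P(\mathbb B(z,r))\le c_2r^q\qquad(z\in\mathcal K,\ 0<r\le1).
$$

If $\operatorname{diam}\mathcal K\le1$ and such a measure exists, comparing masses of balls shows that $\mathcal K$ is $(A,q)$-doubling with $A=A(q,c_1,c_2)$.

### 2.3 The MLP Model

A ReLU MLP alternates affine maps with the coordinatewise map $t\mapsto t_+=\max\{t,0\}$. Its *size* is the number of nonzero weights plus the number of non-input neurons. In particular, the size bounds the depth. Weights are arbitrary real numbers.

The input is a presentation. An *unweighted* prediction is an output matrix $Y$, read as $[Y]$. A *weighted* prediction is an output list $(\lambda_i,y_i)_i$ with $\lambda$ a probability vector, read as $\sum_i\lambda_i\delta_{y_i}$. An error bound at $z$ must hold for every presentation of $z$.

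## 3 Main Result

**Setting.** Let $R\ge1$ and $q>0$. Let $\mathcal K\subseteq\mathcal P_{C,N}([0,R]^d)\times[0,R]^d$ be nonempty, compact and $(A,q)$-doubling, with diameter at most $1$. Let $\omega$ be a nondecreasing modulus of continuity with $0<\omega(2t)\le B\omega(t)$ for $t>0$. Let $f:\mathcal K\to\mathcal P_M(\mathbb R^D)$ satisfy $\mathcal W_1(f(z),f(z'))\le\omega(\rho(z,z'))$.

Any compact set of PICs meets the two normalizations after a translation and a dilation. Concave moduli have $B=2$. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $A,q,B$. We write $\operatorname{poly}(L)$ for $O(L^c)$ with $c=c(q)$.

**Theorem 1 (Optimal In-Context Approximation by ReLU MLPs).** In the Setting, let $0<\delta\le1$ and put

$$
k=\lfloor q\rfloor,\qquad L=\log_2\frac{4CdMDR}{\delta},\qquad\Gamma=\log_2^{2q}(2C)\,\log_2(2Cd).
$$

Each of the following is achieved by a ReLU MLP $\hat f$ of width $O(Nd+MD)$ and size

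$$
O\big(\sqrt{MD+\Gamma}\;\delta^{-q/2}\big)+(Nd+MD)\operatorname{poly}(L),\tag{1}
$$

whose predicted measure does not depend on the presentation of $z\in\mathcal K$.

1. **Uniform Estimate.** With weighted predictions of $(k+1)M$ atoms,
$$
\mathcal W_1(f(z),\hat f(z))\le2\omega(\delta)\tag{2}
$$
for every $z\in\mathcal K$.
2. **Unweighted Uniform Estimate.** If $M=1$ or $D=1$, the same holds with unweighted predictions of $M$ atoms.
3. **Unweighted High-Probability Estimate.** For all $M$ and $D$, every Borel probability measure $\mathbb P$ on $\mathcal K$ and every $\kappa>0$, unweighted predictions of $M$ atoms satisfy (2) outside a Borel set $\mathcal R$ with
$$
\int_{\mathcal R}\big(1+\mathcal W_1(f,\hat f)\big)\,d\mathbb P\le\kappa .
$$

Part 3 is the kind of guarantee given in [KF25]. It needs no regularity of $\mathbb P$, and the size bound does not depend on $\kappa$.

**Theorem 2 (Lower Bounds).** The following hold for ReLU MLPs with weighted or unweighted predictions and any number of atoms.

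1. **The Leading Term.** Let $\mathcal K$ carry an Ahlfors $q$-regular measure $\mathbb P$, let $\omega$ be concave, and let $\delta^{-q}\ge\log_2^2(2Nd)$. There are $c,\kappa_0>0$, depending only on $q,c_1,c_2$, and a map $f$ with modulus $\omega$ such that error $\omega(\delta)/200$ outside a set of measure at most $\kappa_0$ requires size at least $c\sqrt{MD}\,\delta^{-q/2}$.
2. **The Overhead.** Let $C=N$ and $M=D=1$. There are a set $\mathcal K$ isometric to $[0,1]$ and a $1$-Lipschitz $f$ for which uniform error below $1/(2d)$ requires size at least $Nd$.
3. **The Logarithm.** For each integer $q\ge1$ there are $A,c>0$ and infinitely many $N$ with the following property. Put $C=N$, $d=2\log_2N$ and $M=D=R=1$. Whenever $\delta\le1/2$ and $\delta^{-q}\ge d$, there are an $(A,q)$-doubling $\mathcal K$ of diameter at most $1$ and a $1$-Lipschitz $f$ for which uniform error $\delta/3000$ requires size at least $c\sqrt{\log C}\,\delta^{-q/2}$.

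Taking $\delta$ proportional to $\varepsilon^{1/\alpha}$ in the first part of each theorem gives the following.

**Corollary 3 (Hölder Maps).** Let $\mathcal K$ be as in the Setting and carry an Ahlfors $q$-regular measure. Let $0<\alpha\le1$, and let $S(\varepsilon)$ be the least size that suffices for uniform error $\varepsilon$ for every $f$ with modulus $t^\alpha$. For all sufficiently small $\varepsilon$,

$$
\sqrt{MD}\;\varepsilon^{-q/(2\alpha)}\lesssim S(\varepsilon)\lesssim\sqrt{MD+\Gamma}\;\varepsilon^{-q/(2\alpha)},
$$

with constants depending only on $q,\alpha,c_1,c_2$. When $MD\ge\Gamma$, the two sides agree up to such a constant.

**Remark 4 (Why Weights Are Needed).** Part 2 of Theorem 1 fails for $M=D=2$. This is the responsibility problem of [ZHP20]. Let the query run around a circle with angle $\vartheta$, and let $f=\frac12(\delta_v+\delta_{-v})$ with $v=(\cos\frac\vartheta2,\sin\frac\vartheta2)$. If two continuous rows had error below $1/2$ everywhere, the first would be at distance less than $1$ from exactly one of $\pm v$. The sign would be constant on $[0,2\pi]$, which contradicts $v(2\pi)=-v(0)$.

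**Remark 5 (Arbitrary Moduli).** For any strictly increasing $\omega$, with no growth condition, Theorem 1 holds with error $\omega(\delta)$ if $MD$ is replaced in (1) and in $L$ by $MD\log_2\big(2+\frac{\omega(1)}{\omega(\delta)-\omega(\delta/2)}\big)$. See Appendix A.4.

## 4 Unpacking the Construction

The network rounds its input in $k+1$ ways, at least one of which is safe at each point. From a safe rounding it finds a nearby landmark by one-bit tests, and it reads that landmark's value from a compressed table. It never stores a landmark's tokens and never computes a Wasserstein distance. The lemmas are proved in Appendix A.

Fix

$$
\ell_*=\lceil\log_2C\rceil,\qquad t_0=\ln\big(2N^2(\ell_*+1)\big),\qquad\Lambda=192\,t_0(\ell_*+1)\lesssim\log^2(2C).
$$

Put $r_j=2^{-j}$, and let $J$ be least with $r_J\le\delta/4$. Let $h$ be the largest power of two with $2dh\le r_J/(4\Lambda)$. Both $J$ and $\log(1/h)$ are $O(L)$.

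A *machine* is a finite control with a fixed number of binary stacks. Such machines simulate multitape Turing machines with constant slowdown, using two stacks per tape. Numerical parameters and random seeds are supplied as a fixed advice string.

### 4.1 Step 1 – Rounding the Context Space

Given shifts $\tau_0,\dots,\tau_k\in[0,h)$, let $\operatorname{rd}_s(z)$ replace each coordinate $\xi$ of each token and of the query by $h\lfloor(\xi+\tau_s)/h\rfloor$. Then

$$
\rho(z,\operatorname{rd}_s(z))\le2dh\le r_J/(4\Lambda).\tag{3}
$$

Let the *margin* $\gamma_s(z)$ be the minimum of $\operatorname{dist}(\xi+\tau_s,h\mathbb Z)$ over these coordinates, and put $\gamma=\max_s\gamma_s$. Call $s$ *safe* at $z$ if $\gamma_s(z)\ge\gamma(z)/2$. Define

$$
Z=\{\operatorname{rd}_s(z):\ z\in\mathcal K,\ s\text{ safe at }z\}.
$$

**Lemma 6 (Few Shifts Suffice).** The shifts can be chosen so that $\gamma_*:=\inf_{\mathcal K}\gamma>0$ and $|Z|\lesssim(2Cd)^{c_0}2^{Jq}$, where $c_0=c_0(q)$.

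### 4.2 Step 2 – Locating a Context by One-Bit Tests

**Lemma 7 (A One-Bit Wasserstein Test).** For each $r\in[r_J,1]$ there is a random function $g:Z\to\{0,1\}$ such that

$$
\Pr[g(z)\ne g(z')]\le\tfrac1{16}\ \text{ if }\rho(z,z')\le r/\Lambda,\qquad
\Pr[g(z)\ne g(z')]\ge\tfrac18\ \text{ if }\rho(z,z')\ge r.
$$

A machine computes $g(z)$ from its seed and any binary presentation of $z$ in time $Nd\operatorname{poly}(L)$.

Let $V_0=\{o\}$ for some $o\in\mathcal K$. For $1\le j\le J$, let $V_j$ be a maximal $r_j$-separated subset of $\mathcal K$, so that $|V_j|\le A2^{jq}$. Its elements are the *nodes* of level $j$; nodes of different levels count as distinct. Give each $u\in V_j$, $j\ge1$, a *parent* $p(u)\in V_{j-1}$ within distance $r_{j-1}$.

For $u\in V_j$, put $Z_u=\{z\in Z:\rho(z,u)\le3r_j\}$. Then $Z_o=Z$. If $j<J$, let the *pilots* of $u$ be a maximal $r_{j+1}/\Lambda$-separated subset of $Z_u$, listed in a fixed order. Give each pilot $y$ a *target* $v(y)\in V_{j+1}$ with $\rho(y,v(y))\le2r_{j+1}$, as (3) permits.

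Given functions $g_{j,1},g_{j,2},\dots$ and integers $m_u$, we *route* $z\in Z_u$ as follows. Find the first pilot $y$ for which the strings $(g_{j,i}(z))_{i\le m_u}$ and $(g_{j,i}(y))_{i\le m_u}$ differ in at most $3m_u/32$ places, and move to $v(y)$.

**Lemma 8 (Routing).** Each node has $O(\Lambda^q)$ pilots. There are realizations $g_{j,i}$ of the test at scale $r_{j+1}$, and integers $1\le m_u\lesssim L$, such that routing from $u$ sends every $z\in Z_u$ to a node $v$ with $z\in Z_v$, and

$$
\sum_um_u\lesssim\log(2Cd)\,\delta^{-q}.
$$

So every $z\in Z$ is routed from $o$ to a node $u(z)\in V_J$ with $\rho(z,u(z))\le3r_J$.

### 4.3 Step 3 – Compressing the Piecewise-Constant Approximator

Enlarge $B$ to a power of two, $B\ge2$, and put $\eta_j=B^{J-j}\omega(\delta)$. Proceeding down from $o$, choose matrices $F_u$ with

$$
[F_u]=f(u),\qquad\|F_u-F_{p(u)}\|=\mathcal W_1\big(f(u),f(p(u))\big).
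$$

If $D=1$, take them all sorted. For $u\in V_j$, define

$$
I_u=\big\lfloor D(F_u-F_o)/\eta_j\big\rfloor,\qquad Y_u=F_o+\eta_jI_u/D,\qquad E_u=I_u-BI_{p(u)}\quad(j\ge1\text{ for }E_u),
$$

where the floor is entrywise.

**Lemma 9 (Short Increments).** For $u\in V_j$ we have $\|Y_u-F_u\|\le\eta_j$. The matrix $E_u$ can be written with $O(MD)$ bits, and each entry of $I_u$ has $O(L)$ bits.

A *table* is a fixed binary string. A *read* returns a substring of a fixed length $MD\operatorname{poly}(L)$, starting at a requested position.

**Lemma 10 (Two Tables).** There are tables of lengths $T_0$ and $T_1$ with

$$
L^2T_0+T_1\lesssim(MD+\Gamma)\,\delta^{-q}+MD\operatorname{poly}(L)
$$

and the following property. Given a binary presentation of $z\in Z$, a machine computes $I_{u(z)}$ in time $(Nd+MD)\operatorname{poly}(L)$. It makes a fixed number $O(L)$ of reads from the first table, followed by a single read from the second.

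Reading the large table only once is what keeps logarithms of $\delta$ out of the leading term.

### 4.4 Step 4 – Proof of Theorem 1

Write $\operatorname{clip}(t)=t_+-(t-1)_+$. For $H\ge1/\gamma_*$, set

$$
\beta_s=\operatorname{clip}\big(H(2\gamma_s-\gamma)\big),\qquad\lambda_s=\max_{s'\le s}\beta_{s'}-\max_{s'<s}\beta_{s'},
$$

where an empty maximum is $0$. A shift of maximal margin has $\beta_s=1$, so $\lambda$ is a probability vector. If $\lambda_s>0$, then $\beta_s>0$ and $s$ is safe.

**Lemma 11 (Implementation).** For every such $H$, a ReLU MLP of width $O(Nd+MD)$ and size (1) computes, from any presentation of $z\in\mathcal K$, the numbers $\lambda_s$, matrices $Y^s$, and the products $\lambda_sY^s$. Here $Y^s=Y_{u(\operatorname{rd}_s(z))}$ whenever $s$ is safe at $z$.

*Proof of Theorem 1.* Let $s$ be safe at $z$, and put $u=u(\operatorname{rd}_s(z))$. By (3), $\rho(z,u)\le4r_J\le\delta$. Lemma 9 gives

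$$
\mathcal W_1(f(z),[Y^s])\le\mathcal W_1(f(z),f(u))+\|F_u-Y_u\|\le\omega(\delta)+\eta_J=2\omega(\delta).\tag{4}
$$

For part 1, output the mixture $\sum_s\lambda_s[Y^s]$ and use the convexity of $\mathcal W_1$.

For parts 2 and 3, output the matrix $\sum_s\lambda_sY^s$. If $M=1$ or $D=1$, let $F(z)$ be the matrix of $f(z)$, sorted when $D=1$. Then $\|F(z)-F_u\|=\mathcal W_1(f(z),f(u))$. As in (4), $\|F(z)-Y^s\|\le2\omega(\delta)$ for every safe $s$. Convexity of the norm gives part 2.

For part 3, let $\mathcal R_H$ be the set where $0<2\gamma_s-\gamma<1/H$ for some $s$. Outside it, every $\beta_s$ is $0$ or $1$. So one $\lambda_s$ equals $1$, and (4) applies. The sets $\mathcal R_H$ decrease to the empty set as $H\to\infty$. The error is bounded independently of $H$, because the output is a convex combination of the finitely many $Y_u$. A sufficiently large $H$ proves part 3.

Finally, the margins and the rounded pairs depend only on $z$, and hence so do both predictions. ∎

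## 5 Conclusion

On low-dimensional sets of contexts, an MLP pays for a long context essentially once, by reading it. The remaining cost is the optimal $\sqrt{MD}\,\delta^{-q/2}$, up to a polylogarithmic factor in $C$ and $d$ that cannot be removed entirely. We have not determined the exact power of that logarithm: $\Gamma=\log^{2q}(2C)\log(2Cd)$ suffices, and order $\log C$ is necessary. Like other bit-extraction results, Theorem 1 uses weights of high precision and says nothing about training.

## Appendix A. Proof of the Main Result

### A.1 Proof of Lemma 6

Suppose $\rho(z,z')\le\theta/C$. Write both contexts as uniform measures on $C$ points, with repetitions. An optimal matching has total length at most $\theta$, so it moves each token by at most $\theta$. The query also moves by at most $\theta$. Hence

$$
|\gamma_s(z)-\gamma_s(z')|\le\theta,\qquad\text{and}\qquad\operatorname{rd}_s(z)=\operatorname{rd}_s(z')\ \text{ if }\gamma_s(z)>\theta.\tag{5}
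$$

For $i\ge0$, put $\theta_i=2^{-i}h$. Fix a maximal $\theta_i/(8C)$-separated set $\mathcal N_i\subseteq\mathcal K$, and let

$$
\mathcal B_i=\{z'\in\mathcal N_i:\gamma(z')\le2\theta_i\}.
$$

Draw the shifts independently and uniformly. A pair has $(N+1)d$ coordinates, so $\Pr[\gamma_s(z')\le2\theta_i]\le4(N+1)d\,2^{-i}$. Since $k+1>q$,

$$
\mathbb E\sum_i|\mathcal B_i|\le\sum_iA\Big(\frac{8C2^i}{h}\Big)^q\big(4(N+1)d\,2^{-i}\big)^{k+1}\lesssim C^q(Nd)^{k+1}h^{-q}.
$$

Fix shifts for which the sum is at most its mean.

If $z\in\mathcal K$ and $\gamma(z)\le\theta_i$, then by (5) a nearest point $z'\in\mathcal N_i$ lies in $\mathcal B_i$. Only finitely many $\mathcal B_i$ are nonempty, so $\gamma_*>0$.

Given $z$, choose $i$ with $\theta_i/2<\gamma(z)\le\theta_i$. A safe $s$ has $\gamma_s(z)>\theta_i/4$, so (5) gives $\operatorname{rd}_s(z)=\operatorname{rd}_s(z')$ for some $z'\in\mathcal B_i$. Thus $|Z|\le(k+1)\sum_i|\mathcal B_i|$. The bound follows from $N\le C$ and $h^{-1}\lesssim d\Lambda2^J$. ∎

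### A.2 Proof of Lemma 7

**The test.** Let $a_0$ be the largest power of two not exceeding $r/(6t_0)$. Then $a_0>r/(12t_0)\ge h$. Take nested cubical grids of sides $a_\ell=2^\ell a_0$ for $0\le\ell\le\ell_*$. Translate them all by one uniform vector from $(h\mathbb Z\cap[0,a_{\ell_*}))^d$. Two points $x,y\in h\mathbb Z^d$ share a cell of level $\ell$ with probability

$$
\prod_i\Big(1-\frac{|x_i-y_i|}{a_\ell}\Big)_+\in\Big[1-\frac{\|x-y\|_1}{a_\ell},\ e^{-\|x-y\|_1/a_\ell}\Big].\tag{6}
$$

Put $b_\ell=2^{\ell_*-\ell}$. Give each cell $Q$ of level $\ell$ an offset $\zeta_Q\in\{0,\dots,b_\ell-1\}$ by applying a uniformly random affine map over $\mathbb F_2$ to its binary name. Use independent maps at different levels. The offsets are then uniform and pairwise independent.

The *signature* of $\mu$ is the sorted list of the triples

$$
\big(\ell,\ Q,\ \lfloor(C\mu(Q)+\zeta_Q)/b_\ell\rfloor\big)
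$$

whose last entry is nonzero. Only occupied cells occur. Encode the signatures of $\mu$ and $\delta_x$ injectively as one binary string of fixed length. Let $g(\mu,x)$ be its inner product modulo $2$ with an independent uniform string. Different strings give different bits with probability $1/2$.

There are $O(NL)$ occupied cells, with names of $O(dL)$ bits. Computing the names, merge-sorting them, adding the masses and applying the affine maps takes time $Nd\operatorname{poly}(L)$.

**Near pairs.** For contexts $\mu$ and $\nu$, put $\Delta_\ell=\frac12\sum_Q|\mu(Q)-\nu(Q)|$, where $Q$ ranges over level $\ell$. Define

$$
X=\sum_\ell\frac{2C\Delta_\ell}{b_\ell},\qquad\text{so that}\qquad\sum_\ell2^\ell\Delta_\ell\le X\le2\sum_\ell2^\ell\Delta_\ell .
$$

Given the grids, the signatures differ at $Q$ with probability $\min\{1,C|\mu(Q)-\nu(Q)|/b_\ell\}$. So they differ with probability at most $X$.

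Applying (6) to an optimal coupling gives $\mathbb E\Delta_\ell\le\mathcal W_1(\mu,\nu)/a_\ell$. Hence $\mathbb EX\le2(\ell_*+1)\mathcal W_1(\mu,\nu)/a_0$. The same holds for the queries. If $\rho(z,z')\le r/\Lambda$, the strings therefore differ with probability at most $24t_0(\ell_*+1)/\Lambda=1/8$, and the bits with probability at most $1/16$.

**Far pairs.** If $\rho(z,z')\ge r$, then the contexts or the queries are at distance at least $r/2\ge3t_0a_0$. Call the corresponding measures $\mu$ and $\nu$. By (6), with probability at least $1-N^2(\ell_*+1)e^{-t_0}=1/2$, the following holds at every level $\ell$: an atom of $\mu$ and an atom of $\nu$ in the same cell are within $t_0a_\ell$. Fix such grids.

We claim that $X\ge1$. Otherwise the integer $2C\Delta_{\ell_*}$ is zero. Match as much mass as possible inside cells of level $0$, then inside cells of level $1$, and so on. The mass left after level $\ell$ is $\Delta_\ell$, so all of it is eventually matched. This gives

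$$
\mathcal W_1(\mu,\nu)\le t_0a_0+\sum_{\ell\ge1}t_0a_\ell\Delta_{\ell-1}\le t_0a_0(1+2X)<3t_0a_0,
$$

a contradiction.

The number of cells at which the signatures differ is therefore a sum of pairwise independent indicators with mean $m\ge\min\{1,X\}=1$. By the second moment inequality, it is positive with probability at least $m^2/(m+m^2)\ge1/2$. Altogether, the bits differ with probability at least $1/8$. ∎

### A.3 Proof of Lemma 8

Let $u\in V_j$. Move its pilots to points of $\mathcal K$ using (3). The moved points are $r_{j+1}/(2\Lambda)$-separated and have diameter at most $7r_j$. So there are at most $A(28\Lambda)^q$ pilots.

Draw the $g_{j,i}$ independently. Say that the first $m$ bits *accept* a pair if they differ in at most $3m/32$ places. Call $m$ *good* for $u$ if, among pairs in $Z_u$, they accept all pairs at distance at most $r_{j+1}/\Lambda$ and none at distance at least $r_{j+1}$. Let $m_u$ be the least good $m\ge1$.

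For $z\in Z_u$, some pilot is accepted, by maximality of the pilot set. Every accepted pilot $y$ satisfies $\rho(z,v(y))\le r_{j+1}+2r_{j+1}$. So routing is correct.

Lemma 7 and Hoeffding's inequality give

$$
\Pr[m_u>m]\le|Z_u|^2e^{-m/512},\qquad\text{hence}\qquad\mathbb Em_u\lesssim\ln(2+|Z_u|).
$$

By doubling, each $z$ lies in $O(1)$ of the sets $Z_u$ of a given level. Use $\ln(2+x)\le\ln(2+y)+x/y$ with $y=(2Cd)^{c_0}2^{(J-j)q}$. By Lemma 6,

$$
\sum_{u\in V_j}\mathbb Em_u\lesssim2^{jq}\ln(2+y)+|Z|/y\lesssim2^{jq}\big(\log(2Cd)+J-j\big).
$$

The sum over $j$ is $O(2^{Jq}\log(2Cd))$. By Markov's inequality, the claimed bound on $\sum_um_u$ holds with probability at least $3/4$. The logarithms of $|Z|$ and of the number of nodes are $O(L)$, so the tail bound also gives $\max_um_u\lesssim L$ with probability at least $3/4$. Fix seeds with both properties. ∎

### A.4 Proofs of Lemma 9 and Remark 5

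Each entry of $Y_u-F_u$ has absolute value at most $\eta_j/D$, which gives the first claim. Since $r_{J-1}\le\delta$,

$$
\|F_u-F_{p(u)}\|\le\omega(r_{j-1})\le B\eta_j .\tag{7}
$$

Hence $\eta_jE_u/D=Y_u-Y_{p(u)}$ has norm at most $3B\eta_j$. So the absolute entries of $E_u$ sum to at most $3BMD$.

Write each entry $e$ in binary with a sign and a separator, using $O(\log(2+|e|))$ bits. By concavity, the total is $O(MD\log B)$ with an absolute constant. The recursion $I_u=BI_{p(u)}+E_u$, with $I_o=0$, shows that the entries of $I_u$ have $O(L\log B)$ bits, again with an absolute constant. This proves the lemma.

The growth condition on $\omega$ was used only in (7), and $B$ affects the size only through these bit lengths. For Remark 5, run the construction at scale $\delta/2$ with $\eta_J=\omega(\delta)-\omega(\delta/2)$ and $\eta_j=B^{J-j}\eta_J$. Take for $B$ the least power of two that is at least $2+\omega(1)/\eta_J$. Then (7) holds, and (4) becomes $\omega(\delta/2)+\eta_J=\omega(\delta)$. ∎

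### A.5 Proof of Lemma 10

Put $J_0=\max\{0,\,J-\lceil(3/q)\log_2L\rceil\}$. The number of nodes of level at most $J_0$ is $n_0\lesssim1+\delta^{-q}L^{-3}$.

**The first table.** For each node $u$ of level less than $J_0$, store the $m_u$ test bits of each pilot and the position of its target's record. For each node of level $J_0$, store the position and length of its block, defined below. Positions have $O(L)$ bits. Thus $T_0\lesssim n_0\Lambda^qL$, and

$$
L^2T_0\lesssim\Gamma\delta^{-q}+\operatorname{poly}(L).
$$

**Local names.** Full positions would be too expensive at the finer levels. Call two nodes of level $j$ *neighbours* if they are within $6r_j$; a node is its own neighbour. Each node has $O(1)$ neighbours and $O(1)$ children. Moreover:

- Neighbours have neighbouring parents, since $6r_j+2r_{j-1}=5r_{j-1}$.
- The target of a pilot of $u\in V_j$ is a child of a neighbour of $u$. Indeed, its parent is within $3r_j+2r_{j+1}+r_j=5r_j$ of $u$.

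So a neighbour of $u$ can be named by $O(1)$ bits, as a specified child of a specified neighbour of $p(u)$. A target can likewise be named by $O(1)$ bits relative to $u$.

**The second table.** The *block* of $w\in V_{J_0}$ consists of the neighbours of $w$, called its *roots*, and all their descendants. These nodes lie within $8r_{J_0}$ of $w$, so there are $O(2^{(J-J_0)q})=O(L^3)$ of them. Each node belongs to $O(1)$ blocks.

A route through $w$ stays in this block. To see this, suppose $z$ later reaches $u\in V_j$, whose ancestor of level $J_0$ is $w'$. Then

$$
\rho(w,w')\le3r_{J_0}+3r_j+(2r_{J_0}-2r_j)\le6r_{J_0}.
$$

List the nodes of a block in breadth-first order. For each node $u$, store:

- its number of children;
- the local names of its neighbours within the block, with roots named by their indices;
- if its level is less than $J$, the test bits of each pilot and the local name of its target, or a dummy if the target is outside the block;
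- the matrix $I_u$ if $u$ is a root, and $E_u$ otherwise.

A block contains the parents of its non-root nodes, so local names can refer to the neighbour lists within the block. Separators cost a constant factor. Concatenate all blocks. By Lemmas 8 and 9,

$$
T_1\lesssim MD\,\delta^{-q}+\Lambda^q\sum_um_u+n_0MDL\lesssim(MD+\Gamma)\delta^{-q}+MDL .
$$

Each block has length at most $MD\operatorname{poly}(L)$.

**The algorithm.** Compute the $O(L^2)$ test bits of $z$, in time $Nd\operatorname{poly}(L)$. With $J_0+1$ reads from the first table, route $z$ to level $J_0$ and locate its block. Read that block.

Convert the local names into indices within the block, level by level, and continue routing to $u(z)$. Then apply $I_u=BI_{p(u)}+E_u$ along the ancestors of $u(z)$, starting from its root. Multiplication by $B$ is a shift. These operations take $\operatorname{poly}(L)$ scans of the block, each in time $MD\operatorname{poly}(L)$. ∎

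### A.6 Proof of Lemma 11

A real number $x$ is carried across a layer as $x_+-(-x)_+$. Minima, maxima and absolute values take $O(1)$ neurons.

**Machines.** Following [SS95], encode a stack $b_1\dots b_n$ as $x=\sum_i(2b_i+1)4^{-i}\in[0,1)$. Its top bit is $\operatorname{clip}(4x-2)$, and $\operatorname{clip}(4x)$ indicates that it is nonempty. Pushing $b$ gives $(x+2b+1)/4$. Popping gives $4x-2\operatorname{clip}(4x-2)-\operatorname{clip}(4x)$.

The finite control is a Boolean function of $O(1)$ bits. It selects among these updates through the identity

$$
by=(b+y-1)_+\qquad(b\in\{0,1\},\ y\in[0,1]).\tag{8}
$$

So $T$ machine steps take width $O(1)$ and depth $O(T)$. The advice string enters as one bias. We pad each phase between reads to its worst-case duration.

**Reads.** Consider a read of $w$ bits from a table of length $T$. Take a power of two $P\in[\sqrt T,2\sqrt T)$, and split the binary position as $aP+b$ with $a,b<P$. Let *page* $a$ be the $P+w$ bits starting at $aP$, padded with zeros.

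The map from the code of $a$ to the code of page $a$ is defined on $P$ real numbers. Its piecewise linear interpolant is an affine function plus a linear combination of at most $P$ ReLUs. Evaluate these one per layer. The machine then discards $b$ bits by counting down in binary, which takes $O(P)$ steps in total. A read thus takes width $O(1)$ and depth $O(\sqrt T+w)$.

By Lemma 10, the whole discrete algorithm takes width $O(1)$ and depth

$$
O\big(L\sqrt{T_0}+\sqrt{T_1}\big)+(Nd+MD)\operatorname{poly}(L),
$$

which is within (1). We run $k+1$ copies in parallel and carry the $\lambda_s$ alongside them.

**Input layers.** Choose $n=O(L)$ with $2^n>\max\{C,(R+1)/h\}$. For each shift $s$ and coordinate $\xi$, put $y=(\xi+\tau_s)/h$.

The folds $y\leftarrow|y-2^i|$, for $i=n-1,\dots,0$, bring $y$ into $[0,1]$ and preserve its distance to $\mathbb Z$. That distance is then $\min\{y,1-y\}$. A binary tree of minima gives every $\gamma_s$ exactly, and hence every $\lambda_s$.

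On a second copy of $y$, for $i=n-1,\dots,0$, compute

$$
b_i=\operatorname{clip}\big(1+(2h/\gamma_*)(y-2^i)\big),\qquad y\leftarrow y-2^ib_i .
$$

If $s$ is safe, the fractional part of $y$ is at most $1-\gamma_*/(2h)$. So the $b_i$ are exactly the binary digits of $\lfloor y\rfloor$. The same recursion extracts the digits of the integer token multiplicities.

The stack code of the resulting presentation of $\operatorname{rd}_s(z)$ is an affine function of all these digits. Each coordinate accumulates its share in one neuron, and the shares are then added. The input layers have width $O(Nd)$ and size $O(NdL)$.

**Output layers.** Let the machine leave the entries of $I_{u(\operatorname{rd}_s(z))}$, plus a fixed offset that makes them nonnegative, in fields of one length $O(L)$. Pad the number of fields to a power of two.

The code of a string of known length $2w$ can be split into the codes of its halves with width $O(1)$ and depth $O(w)$: pop $w$ bits and accumulate their code. Repeated halving separates the fields in $O(L)$ rounds, each of size $O(MDL)$ and width $O(MD)$.

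Pop the bits $b_i$ of each field, and accumulate $\sum_i2^ib_i$ and $\sum_i2^i(b_i+\lambda_s-1)_+$. If $s$ is safe, (8) shows that the second sum is $\lambda_s$ times the first. This also holds if $s$ is unsafe, because then $\lambda_s=0$ and each $b_i$, being a value of $\operatorname{clip}$, lies in $[0,1]$. The entries of $Y^s$ and $\lambda_sY^s$ are affine functions of these sums and $\lambda_s$. ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Counting Sign Patterns

Fix $a>0$ and put $p_m=4a(m-1)e_1\in\mathbb R^D$ for $m\le M$. Partition $\mathbb R^D$ into slabs $U_1,\dots,U_M$ according to the nearest $p_m$, giving ties to the smaller index. Membership depends only on the first coordinate.

For $y\in U_m$, let $\phi(y)$ be the $M\times D$ matrix whose row $m$ is $y-p_m$ and whose other rows vanish. For an output $(\lambda_i,y_i)_i$, define

$$
G=\sum_i\lambda_i\phi(y_i).
$$

Unweighted outputs have constant $\lambda_i$. If $M=1$, then $G$ is the mean of the prediction.

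Let $|\cdot|_1$ denote the sum of absolute entries. If $\|y'-p_m\|_1\le a$, then for every $y$,

$$
|\phi(y)-\phi(y')|_1\le3\|y-y'\|_1 .\tag{9}
$$

This is immediate for $y\in U_m$. Otherwise $\|y-y'\|_1\ge a$, and the left side is at most $\|y-p_m\|_1+a\le\|y-y'\|_1+2a$.

**Lemma 12.** On $n$ fixed inputs, the MLPs of size at most $S$ produce at most

$$
\exp\big(O(S^2+S\log(2nNdMD))\big)
$$

arrays of signs of the entries of $G$. The implied constant is absolute.

*Proof.* There are $\exp(O(S\log(2SNd)))$ choices of layer sizes and positions of nonzero weights. Fix one. It has at most $S$ real parameters.

For each input and each of the at most $2^S$ activation patterns, all pre-activations and outputs are polynomials of degree at most $S$ in the parameters. Collect the following polynomials:

- the pre-activations;
- the differences between the first coordinate of an atom and a slab boundary;
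- the coordinates of $\sum_{i\in I}\lambda_i(y_i-p_m)$, for every set $I$ of atoms and every $m$.

There are at most $\ell=3n4^SMD$ of them, each of degree at most $2S$, and their signs determine the array. Warren's theorem [W68], in the form used in [GJ95], says that $\ell\ge S$ polynomials of degree at most $\Delta$ in $S$ variables take at most $(8e\Delta\ell/S)^S$ sign vectors in $\{-,0,+\}^\ell$. The claim follows. ∎

### B.2 Proof of Theorem 2, Part 1

Let $u_1,\dots,u_K$ be a maximal $\delta$-separated set. The balls $\mathbb B(u_i,\delta)$ cover $\mathcal K$, so $K\ge\delta^{-q}/c_2$. Put $a=\omega(\delta)/8$ and $\psi_i(z)=\operatorname{clip}(2-4\rho(z,u_i)/\delta)$. At most one $\psi_i$ is nonzero at any point.

For sign matrices $\sigma_1,\dots,\sigma_K\in\{\pm1\}^{M\times D}$, let $F_\sigma(z)$ be the matrix with rows $p_m$, plus $\frac aD\sum_i\psi_i(z)\sigma_i$. By concavity of $\omega$,

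$$
\|F_\sigma(z)-F_\sigma(z')\|\le8a\min\{1,\rho(z,z')/\delta\}\le\omega(\rho(z,z')).
$$

So $f_\sigma=[F_\sigma]$ has modulus $\omega$.

On $\mathbb B(u_i,\delta/4)$, the value of $G$ for $f_\sigma$ is $a\sigma_i/(MD)$. Integrating (9) against an optimal coupling shows that an error of at most $\omega(\delta)/200=a/25$ changes $G$ by less than $a/8$ in $|\cdot|_1$. Such a prediction therefore gets all but at most $MD/8$ signs of $\sigma_i$ right.

Put $\kappa_0=c_1/(16\cdot4^qc_2)$. Suppose that every $f_\sigma$ has an MLP of size at most $S$ with this error outside a set of measure at most $\kappa_0$. Draw $z_i$ from $\mathbb P$ conditioned on $\mathbb B(u_i,\delta/4)$. These balls are disjoint, so for each $\sigma$ the expected number of exceptional $z_i$ is at most

$$
\frac{\kappa_0}{c_1(\delta/4)^q}\le\frac K{16}.
$$

By Markov's inequality and averaging, we can fix the $z_i$ so that at least half of all $\sigma$ have at most $K/8$ exceptional points. Fix a presentation of each $z_i$.

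For these $\sigma$, the network's sign array agrees with $\sigma$ in at least $\frac34KMD$ places. By Hoeffding's inequality, one array does so for at most a fraction $e^{-KMD/8}$ of all $\sigma$. So at least $\frac12e^{KMD/8}$ arrays occur, and Lemma 12 gives

$$
KMD\lesssim S^2+S\log(2KNdMD)\lesssim S^2+S\sqrt{KMD}.
$$

The last step uses $\delta^{-q}\ge\log_2^2(2Nd)$. Hence $S\gtrsim\sqrt{KMD}\gtrsim\sqrt{MD}\,\delta^{-q/2}$. ∎

### B.3 Proof of Theorem 2, Part 2

Fix the query and $N-1$ of the tokens. As $t$ runs through $[0,1]$, move the remaining token at constant speed, increasing each of its $d$ coordinates in turn by $N/d$. The token has mass $1/N$, so Kantorovich–Rubinstein duality gives $\rho(z_t,z_{t'})=|t-t'|$. Let $f(z_t)$ be the point mass at $t$.

Suppose that coordinate $i$ of input row $n$ has no nonzero outgoing weight. Present the moving token in row $n$. The outputs at $t=(i-1)/d$ and $t=i/d$ then coincide, so the error is at least $1/(2d)$. A smaller error therefore requires a nonzero weight for each of the $Nd$ token coordinates. ∎

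### B.4 Proof of Theorem 2, Part 3

**The contexts.** Let $d=1000n$ with $n$ large, so that in particular $d\ge q$. There is a subspace $\mathcal C\subset\mathbb F_2^d$ of dimension $d/2$ such that every nonzero vector of $\mathcal C$ or $\mathcal C^\perp$ has Hamming weight above $d/10$. Indeed, at most $2^{0.47d}$ vectors have weight at most $d/10$. Each nonzero one lies in a uniformly random such subspace or its dual with probability at most $2^{1-d/2}$.

Put $N=C=2^{d/2}$. Following [KN06], regard a coset $\Omega$ of $\mathcal C$ as a subset of $\{0,1\}^d$, and let $\mu_\Omega$ be uniform on $(\delta/d)\Omega$. Then

$$
\mathcal W_1(\mu_\Omega,\mu_{\Omega'})=\frac\delta d\min_{v\in\Omega+\Omega'}|v|\le\delta .\tag{10}
$$

Every pair of atoms is at least this far apart, and adding a minimizing $v$ gives a matching of this cost.

**A walk estimate.** Start at a uniform coset $\Omega_0$. Obtain $\Omega_1,\dots,\Omega_{3n}$ by adding independent uniform standard basis vectors. The nontrivial eigenvalues of the transition operator $P$ are $1-2|v|/d\le0.8$, for $v\in\mathcal C^\perp\setminus\{0\}$.

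Let $\mathcal E$ contain at most half of the cosets. For $g$ supported on $\mathcal E$, with respect to the uniform measure,

$$
\langle g,Pg\rangle\le0.8\|g\|_2^2+0.2(\mathbb Eg)^2\le0.9\|g\|_2^2 .
$$

The restriction of $P$ to $\mathcal E$ is symmetric with nonnegative entries. Its norm thus equals its largest eigenvalue, which is at most $0.9$. So $n+1$ given consecutive positions all lie in $\mathcal E$ with probability at most $0.9^n$.

Now condition on the $3n$ basis vectors being distinct. This event has probability at least $0.997^{3n}\ge0.99^n$. For an arbitrary set $\mathcal E$, apply the previous bound to $\mathcal E$ or to its complement. Under the conditioning,

$$
\Pr\big[\Omega_0,\dots,\Omega_n\in\mathcal E\ \text{ and }\ \Omega_{2n},\dots,\Omega_{3n}\notin\mathcal E\big]\le(10/11)^n .\tag{11}
$$

Also, since $6n<d/10$, formula (10) gives $\mathcal W_1(\mu_{\Omega_i},\mu_{\Omega_j})=|i-j|\delta/d$.

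**The set and the target.** Let the queries $x$ range over $(\delta\mathbb Z\cap[0,\frac1{2q}])^q\times\{0\}^{d-q}$. Their number is $K\ge(2q\delta)^{-q}$. For each $x$, draw an independent conditioned walk $(\Omega_i^x)_i$. Let $\mathcal K$ consist of all pairs $(\mu_{\Omega_i^x},x)$, and let $f$ send this pair to the point mass at $(i-\frac{3n}2)\delta/d$.

The diameter of $\mathcal K$ is at most $\frac12+\delta\le1$. The map $f$ is $1$-Lipschitz: it is isometric along each walk, its range has length below $\delta$, and distinct queries are at least $\delta$ apart.

To check doubling, take an $r$-separated subset of diameter at most $r'$, where $r\le r'$. If $r\ge2\delta$, its queries are $r/2$-separated in $\mathbb R^q$, so it has $O((r'/r)^q)$ points. If $r<2\delta$, it has at most

$$
(1+r'/\delta)^q\big(1+\min\{r',\delta\}/r\big)\le(6r'/r)^q
$$

points. Thus $\mathcal K$ is $(A,q)$-doubling with $A=A(q)$.

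**Counting.** Fix one presentation of each of the $K2^{d/2}$ pairs $(\mu_\Omega,x)$. An MLP with error at most $\delta/3000$ on $\mathcal K$ has $G<0$ at positions $i\le n$ of every walk and $G>0$ at positions $i\ge2n$. This is because the target has absolute value at least $\delta/2000$ there.

By (11), a fixed sign array on these inputs meets those conditions with probability at most $(10/11)^{nK}$. If every outcome admits an accurate MLP of size at most $S$, then at least $1.1^{nK}$ arrays must occur. Since $K\gtrsim d$, Lemma 12 gives

$$
dK\lesssim S^2+S(d+\log K)\lesssim S^2+S\sqrt{dK}.
$$

So some outcome requires $S\gtrsim\sqrt{dK}\gtrsim\sqrt{\log C}\;\delta^{-q/2}$. ∎
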